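\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{aspt}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\Reg}{\operatorname{Reg}}
\allowdisplaybreaks

\title{The Price Of Partial Single-Policy Coverage In Hybrid RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid reinforcement learning (RL) combines an offline dataset with online exploration. \cite{tan2024natural} bound its regret by splitting the state-action space into an offline part, where the data cover every policy, and an online part that is easy to explore. They ask whether it would suffice for the data to cover only the optimal policy on the offline part. We show that it would not, even if the learner is told the partition, the optimal policy is unique, and the function class is Bellman complete for both optimization and policy evaluation. We also determine the price. When single-policy concentrability on the offline part and coverability on the online part are at most $C$, the minimax regret over $T$ episodes of horizon $H\ge2$ is $\min\{T,(CT)^{1-1/H}\}$, up to logarithms and factors polynomial in $H$. The lower bound holds for any amount of offline data, and $(CT)^{1/H}$ offline episodes suffice to match it. If the online part is only assumed to have a small sequential extrapolation coefficient, as in the original bound, the regret can be linear already at $H=2$. Finally, we identify a closure property of the function class under which a game between an optimist and a pessimist achieves the desired single-policy bound.
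\end{abstract}

\section{Introduction}

An agent in hybrid reinforcement learning (RL) has two sources of information: a log of episodes collected by someone else, and its own interaction with the environment. Each source has its own principle. Pessimism can learn from a log that covers just one optimal policy \citep{xie2021bellman}. Optimism can learn from interaction when the environment has small coverability or, more generally, a small sequential extrapolation coefficient (SEC) \citep{jin2021bellman,xie2023role}. One might expect the two to combine. If the log covers the optimal policy on one part of the state-action space, and the other part is easy to explore, then the whole problem should be easy.

\cite{tan2024natural} prove such a statement under a stronger coverage condition. Their algorithm, DISC-GOLF, pays for the SEC on an online part $\X_\on$ and for \emph{all-policy} concentrability on an offline part $\X_\off$. They leave open whether single-policy concentrability on $\X_\off$ would do. The sharper bounds of \cite{tan2024hybrid} for linear MDPs keep an all-policy coefficient, and the regret bounds of \cite{huang2025augmenting} depend on the coverage of suboptimal policies. Guarantees under partial single-policy coverage are known for tabular PAC learning \citep{xie2021policy,li2023reward}.

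For a learner that must adapt to an unknown partition, a simple bandit example gives a negative answer (Proposition \ref{prop:unknown}). That example says little, since it disappears once the partition is revealed. The real question is {\it whether a learner that knows where to be optimistic and where to be pessimistic can do both at once, with general function approximation.}

\paragraph{Our Contributions.} We show that it cannot, and we find the rate that it can achieve. The table gives the regret when all listed coefficients are bounded and $N\ge T$ offline episodes are available. It suppresses logarithms and factors polynomial in $H$. Every row assumes only single-policy coverage on $\X_\off$.

\begin{center}
\begin{tabular}{lllll}
\hline
Partition & Measure on $\X_\on$ & Function class & Regret & Reference\\
\hline
unknown & coverability & complete & $\Theta(T)$ & Proposition \ref{prop:unknown}\\
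known & SEC & complete & $\Theta(T)$ & Theorem \ref{thm:lower}(c)\\
known & coverability & complete & $\Theta(T^{1-1/H})$ & Theorems \ref{thm:lower}(a) and \ref{thm:upper}\\
known & SEC & complete under splicing & $O(\sqrt T)$ & Theorem \ref{thm:splice}\\
\hline
\end{tabular}
\end{center}

The obstruction is that a value estimate which is optimistic on $\X_\on$ and pessimistic on $\X_\off$ is spliced together from two members of the function class. Bellman completeness says nothing about the backup of such a function. In our hard instances this closure fails at a single step.

The closest lower bounds concern weaker function approximation. \cite{liu2026complexity} show that purely offline RL under single-policy coverage is hard if completeness holds only for the optimality operator. \cite{krishnamurthy2025role} show that online RL under coverability is hard if the learner has only a policy class. Under our assumptions both pure problems are easy, so the hardness comes from combining them.

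\section{Problem Setup}

\paragraph{Notation.} There are $N\ge1$ offline episodes and $T$ online episodes. A partition consists of a set $\X_\on$ of state-action-step triples and its complement $\X_\off$. We write $\X_{\on,h}$ and $\X_{\off,h}$ for their slices at step $h$, and $\one_\on,\one_\off$ for their indicators. The \emph{splice} of two functions at the same step is
\[ g\oplus g' := g\,\one_\on+g'\,\one_\off . \]

\paragraph{Episodic MDPs.} We consider finite MDPs with horizon $H$ and a random initial state. The action set may depend on the state. As in \cite{tan2024natural}, rewards $R_h(s,a)\in[0,1]$ are deterministic and unknown. A policy $\pi$ has expected return $J(\pi)$ and state-action distribution $d^\pi_h$ at step $h$.

\paragraph{Hybrid RL.} The learner receives $N$ independent episodes of an unknown Markov behavior policy, whose distribution at step $h$ is $\mu_h$. It then plays $T$ episodes. Its regret $\Reg(T)$ is $TJ(\pi^\star)$ minus its expected total reward.

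\paragraph{Function Approximation.} The learner has a finite class $\F=\F_1\times\dots\times\F_H$ of functions with values in $[0,H]$, and we set $\F_{H+1}=\{0\}$. It also has a finite class $\Pi=\Pi_1\times\dots\times\Pi_H$ of deterministic policies that contains a greedy policy for each member of $\F$. Let $\beta:=\ln(eHT|\F||\Pi|)$ and
\[ \T^\pi_hf(s,a):=R_h(s,a)+\E\big[f(s_{h+1},\pi_{h+1}(s_{h+1}))\mid s_h=s,\ a_h=a\big]. \]

\begin{aspt}[Completeness]\label{as:complete}
$\T_h^\pi f\in\F_h$ for all $h$, all $f\in\F_{h+1}$ and all $\pi\in\Pi$.
\end{aspt}

This is the condition used for pessimism by \cite{xie2021bellman}. Taking $\pi$ greedy for $f$ recovers the completeness assumed by \cite{tan2024natural}. In particular $Q^\star\in\F$, and $\Pi$ contains an optimal policy $\pi^\star$.

\section{Measures of Complexity}

\paragraph{Offline Complexity Measures.} Partial single-policy concentrability can be defined through densities or through the function class. With $0/0=0$, let
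\[
C^\star_\off:=\max_{(s,a,h)\in\X_\off}\frac{d_h^{\pi^\star}(s,a)}{\mu_h(s,a)},\qquad
c^\star_\off:=\max_h\max_{\delta\in\F_h-\F_h}\frac{\E_{d_h^{\pi^\star}}[\delta^2\one_\off]}{\E_{\mu_h}[\delta^2\one_\off]} .
\]
The all-policy coefficient $c_\off$ replaces $\pi^\star$ in $c^\star_\off$ by a supremum over policies.

\paragraph{Online Complexity Measures.} Restricting the coverability and the SEC of \cite{xie2023role} to $\X_\on$ gives
\[
C_\on:=\max_h\sum_{x\in\X_{\on,h}}\sup_\pi d^\pi_h(x),\qquad
c_\on:=\max_h\sup\sum_{t=1}^T\frac{\big(\E_{d_h^{\pi_t}}[\delta_t\one_\on]\big)^2}{H^2\vee\sum_{i<t}\E_{d_h^{\pi_i}}[\delta_t^2\one_\on]} .
\]
The last supremum is over policies $\pi_1,\dots,\pi_T$ and functions $\delta_1,\dots,\delta_T\in\F_h-\F_h$. We have $c^\star_\off\le C^\star_\off$, and $c_\on\le4C_\on(1+\ln T)$ by Lemma \ref{lem:sec}. \cite{tan2024natural} let $\delta$ range only over Bellman errors. These lie in $\F_h-\F_h$, so our lower bounds also apply to their definitions.

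\paragraph{The Open Problem.} For every partition simultaneously, DISC-GOLF has regret of order
\begin{equation}\label{eq:txu}
\sqrt{\beta H^4T^2c_\off/N}+\sqrt{\beta H^4Tc_\on}.
\end{equation}
The question is whether $c_\off$ can be replaced by $c^\star_\off$. We first dispose of the case of an unknown partition.

\begin{prop}\label{prop:unknown}
For every learner that is not given the partition, there is an instance with $H=1$ and $|\F|=|\Pi|=2T$ that satisfies Assumption \ref{as:complete}, has a partition with $C^\star_\off=0$ and $C_\on=1$, and forces $\Reg(T)\ge T/2$.
\end{prop}
\begin{proof}
Take arms $0,\dots,2T$ with reward $\one\{a=\theta\}$, where $\theta$ is uniform on $\{1,\dots,2T\}$. The behavior policy plays arm $0$, and $\X_\on=\{\theta\}$. With probability at least $1/2$ the learner never finds $\theta$.
\end{proof}

From now on the learner is given the partition.

\section{The Limits of Single-Policy Coverage}

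\paragraph{Main Result.} Knowing the partition does not rescue the bound.

\begin{thm}[Regret Lower Bounds]\label{thm:lower}
Let $C\ge4$ and $T\ge64$, and let $N$ be arbitrary. In each case below there is a family of instances with common $\F$, $\Pi$ and partition. Every instance satisfies Assumption \ref{as:complete}, has a unique optimal action in every state, and has $\ln(|\F_h||\Pi_h|)=O(H+\ln(CT))$ for all $h$. Every learner incurs the stated regret on some instance of the family.
\begin{enumerate}
\item[(a)] For any $H\ge2$, with $C^\star_\off\le1$ and $C_\on\le C$,
\[ \Reg(T)\ge2^{-10}\min\big\{T,\ (CT)^{1-1/H}\big\}. \]
\item[(b)] For any $H\ge3$, with $\X_\on$ contained in the last step, $C^\star_\off\le C$ and $C_\on\le4$,
\[ \Reg(T)\ge2^{-10}\min\big\{T,\ (CT)^{1-1/(H-1)}\big\}. \]
\item[(c)] For $H=2$, with $C^\star_\off\le1$ and $c_\on=O(\ln T)$, we have $\Reg(T)\ge T/32$.
\end{enumerate}
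\end{thm}

The proof is in Appendix \ref{app:lower}. For large $N$, the single-policy version of (\ref{eq:txu}) would give regret $\tilde O(\sqrt T)$ in (c), so it fails as badly as possible. Part (a) shows that replacing the SEC by coverability still leaves linear regret for all $T\le C^{H-1}$. In (b) the data cover the optimal policy at every step but the last, and even that one step of exploration is too much.

\paragraph{The Hard Instances.} The reward depends on a secret $\theta$, and an episode can end in two kinds of state. A \emph{test state} asks for one random parity of $\theta$, so a few visits reveal the secret. A \emph{guess state} asks for all of $\theta$, so a wrong answer reveals almost nothing. Every policy in $\Pi$ has the same average value in the two kinds of state, under every function in $\F$. A complete class therefore need not know which states lead to a test.

We exploit this by hiding the tests behind a combination lock whose observations $\F$ cannot decode. Such locks and hidden labelings are familiar from earlier lower bounds \citep{sekhari2021agnostic,foster2022offline,jia2023agnostic,krishnamurthy2025role}. Ours has three further features. The behavior policy opens it every time, yet its actions look uniform. A random spot check of past actions makes the optimal policy unique without exposing the state of the lock. Finally, the lock is entered only with probability $p$, so each step can have about $C/p$ actions at coverability $C$. Opening it then takes about $(C/p)^{H-1}$ attempts, and balancing this against $pT$ gives the rate in (a).

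The optimal policy never visits a guess state. Other policies do and the data do not, so $c_\off=\infty$ and there is no conflict with (\ref{eq:txu}).

\paragraph{A Matching Upper Bound.} The rate in (a) is the right one in both $C$ and $T$.

\begin{thm}[Regret Upper Bound]\label{thm:upper}
Let $H\ge2$ and let Assumption \ref{as:complete} hold. There is an algorithm that, given the partition and a number $C\ge\max\{1,C^\star_\off,C_\on\}$, achieves
\[
\Reg(T)=O\Big(\big(H^2+H\sqrt{\beta\ln(eCT)}\big)(CT)^{1-1/H}+H^2\beta\,CT/N\Big).
\]
\end{thm}

The algorithm and proof are in Appendix \ref{app:upper}. The algorithm uses the offline data to shortlist actions, and then runs exponential weights over the policies restricted to the shortlists. Regret never exceeds $HT$, so Theorems \ref{thm:lower}(a) and \ref{thm:upper} agree up to a factor polynomial in $H$, $\beta$ and $\ln C$ once $N\ge(CT)^{1/H}$. The proof uses only that $R_H\in\F_H$ and $\pi^\star\in\Pi$. In the worst case, then, the classes $\F_1,\dots,\F_{H-1}$ do not improve the rate at all.

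\section{Recovering the $\sqrt T$ Rate}

The lower bound suggests which assumption is missing.

\begin{aspt}[Completeness Under Splicing]\label{as:splice}
$\T_h^\pi(g\oplus g')\in\F_h$ for all $h$, all $g,g'\in\F_{h+1}$ and all $\pi\in\Pi$.
\end{aspt}

\paragraph{A Game Between an Optimist and a Pessimist.} For a policy $\pi$ and a function $f$ at step $h+1$, let
\[ \mathcal L_h^t(g;\pi,f):=\sum\big(g(s_h,a_h)-r_h-f(s_{h+1},\pi_{h+1}(s_{h+1}))\big)^2, \]
summed over the offline episodes and the first $t-1$ online episodes. Let $\mathcal B_h^t(\pi,f)$ be the set of $g\in\F_h$ whose loss is within $64H^2\beta$ of the minimum over $\F_h$. These are confidence sets in the style of GOLF \citep{jin2021bellman}, with the offline data included as in DISC-GOLF. Algorithm \ref{alg:game} lets two players choose from them.

\begin{algorithm}[h]
\caption{Optimism on $\X_\on$, pessimism on $\X_\off$}\label{alg:game}
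\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State For each $\pi\in\Pi$, let $U_t(\pi)$ be the value of the following finite game, starting from $f_{H+1}=0$.
\State \quad For $h=H,\dots,1$: the maximizer picks $g\in\mathcal B_h^t(\pi,f_{h+1})$,
\Statex \qquad\quad the minimizer then picks $g'$ from the same set, and $f_h:=g\oplus g'$.
\State \quad The payoff is the average of $f_1(s,\pi_1(s))$ over all initial states $s$ seen so far, offline or online.
\State Run a policy $\pi^t\in\arg\max_{\pi\in\Pi}U_t(\pi)$ for one episode.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}[Single-Policy Regret Bound]\label{thm:splice}
Under Assumption \ref{as:splice}, Algorithm \ref{alg:game} satisfies
\[
\Reg(T)=O\Big(\sqrt{\beta H^4T^2c^\star_\off/N}+\sqrt{\beta H^4T(1+c_\on)}\Big).
\]
\end{thm}

The proof is in Appendix \ref{app:splice}. This has the form of (\ref{eq:txu}), with the single-policy coefficient of the given partition.

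\section{Case Studies}

\subsection{Partitions by Time Step.}
Suppose each step is entirely online or entirely offline. Then $g\oplus g'$ is $g$ or $g'$, and Assumption \ref{as:splice} reduces to Assumption \ref{as:complete}. So Theorem \ref{thm:splice} covers both pure problems. It also covers the setting of \cite{xie2021policy}, where the data cover $\pi^\star$ on an initial segment of steps, and extends it to general function classes and arbitrary sets of steps. Theorem \ref{thm:lower}(b) shows that one mixed step destroys this guarantee.

\subsection{Tabular and Linear MDPs.}
In these models the backup of \emph{every} bounded function is linear in the features, so splicing causes no difficulty. The obstruction we found therefore cannot be seen in them. Their function classes are infinite, and a quantitative version of Theorem \ref{thm:splice} would need a covering argument that we do not carry out.

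\section{Conclusion and Discussion}

Under Bellman completeness, the all-policy coefficient in the bound of \cite{tan2024natural} cannot be replaced by its single-policy version, even for a known partition. With a coverable online part the best possible rate is $T^{1-1/H}$, and with only a small SEC no sublinear rate is possible. Completeness under splicing restores the desired bound.

\paragraph{Limitations and Future Work.} Our hard instances have action sets that grow with $T$. This is unavoidable for fixed $H$, since with $A$ actions exponential weights over trajectories has regret $O(H\sqrt{A^HT\beta})$. The bound (\ref{eq:txu}) itself does not depend on $A$. We do not know whether the exponent in Theorem \ref{thm:lower}(b) is tight, or whether hardness persists when $\X_\on$ contains only a few state-action pairs. Our algorithms are not computationally efficient, and the proof of Theorem \ref{thm:upper} uses that rewards are deterministic.

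\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{The Construction}

Fix an integer $L\ge1$, a power of two $q\ge4$, and numbers $p\in(0,1]$ and $\eta\in(0,1/4]$. Let $\B=\mathbb F_2^{\log_2q}$ and $\Theta=\B^L$, with inner products over $\mathbb F_2$. Let $n=L(N+T)^2$, and let $\Xi$ be a set of $2(q-1)n$ labels. An instance is specified by a secret $\theta\in\Theta$ and bijections
\[ \sigma_h:\Xi\to\{\text{good},\text{bad}\}\times(\B\setminus\{0\})\times[n],\qquad h\in[L]. \]
We call the three coordinates of $\sigma_h(\xi)$ the flag, offset and index of $\xi$ at step $h$.

\paragraph{States.} There are $L+1$ steps. An \emph{idle state} $\bot$ is present at every step, has one action, and leads to itself. The other states at a step $h\le L$ are \emph{lock states} $(\xi,m)$ with action set $\B$. Here $\xi\in\Xi$, and the \emph{record} $m$ is empty if $h=1$ and is otherwise a triple $(j,v,b)\in[h-1]\times\B\times\mathbb F_2$. At step $L+1$ there are \emph{test states} $(m,z)$, with $z\in\Theta$ and actions $\{0,1,\text{pass}\}$, and \emph{guess states} $m$, with action set $\Theta$.

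\paragraph{Transitions.} With probability $p$ the episode \emph{enters the lock}, that is, it starts at a lock state with a uniformly random good label. Otherwise it starts at $\bot$.

Suppose action $a$ is played at $(\xi,m)$ at step $h$. With probability $1/h$ the record is replaced by $(h,v,\langle v,a\rangle)$, for a fresh uniform $v\in\B$. Otherwise it is kept. The move is \emph{safe} if $\xi$ is good and $a\in\{\theta_h,\theta_h+u\}$, where $u$ is the offset of $\xi$. If $h<L$, the next label is uniform among the good labels after a safe move, and uniform among the bad labels otherwise. If $h=L$, a safe move leads to a test state with uniform $z$, and any other move leads to a guess state.

\paragraph{Rewards.} For $\vartheta\in\Theta$ let $\chi_\vartheta(j,v,b)=\one\{b=\langle v,\vartheta_j\rangle\}$, with $\chi_\vartheta=0$ on the empty record. Let $\lambda_\vartheta(m)=\frac14+\eta\chi_\vartheta(m)$. Define $r_\vartheta$ at step $L+1$ to be $\frac12$ at $\bot$ and for the action pass, and otherwise
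\[
r_\vartheta((m,z),a)=\tfrac12+\lambda_\vartheta(m)(-1)^{a+\langle z,\vartheta\rangle},\qquad
r_\vartheta(m,a)=\tfrac12+\lambda_\vartheta(m)\one\{a=\vartheta\}.
\]
The true reward is $r_\theta$ at step $L+1$ and zero at steps $1,\dots,L$.

\paragraph{Behavior Policy.} At a lock state with offset $u$, it plays $\theta_h$ with probability $1/q$ and $\theta_h+u$ otherwise. At test states it passes. All its moves are safe, so it never meets a guess state. The offset of each new label is uniform on $\B\setminus\{0\}$, so its lock actions are independent and uniform on $\B$.

\paragraph{Two Versions.} The \emph{basic version} is as described, with $H=L+1$. Its online part consists of all pairs at lock states, and the pairs at test states with $a\in\{0,1\}$.

The \emph{extended version} has $H=L+2$. It adds a step $0$ with one state and two actions. Action $0$ pays $1$ and enters the lock with probability $p$. Action $1$ pays $0$ and enters with probability one. The behavior policy picks between them uniformly. The online part consists only of the pairs at test states with $a\in\{0,1\}$.

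\subsection{Completeness and Coverage}

\begin{lem}\label{lem:complete}
In each version there are classes $\F$ and $\Pi$, not depending on $(\theta,\sigma)$, that satisfy Assumption \ref{as:complete} and have $\ln(|\F_h||\Pi_h|)=O(L\ln q)$. The optimal action is unique in every state.
\end{lem}
\begin{proof}
Let $\F_{L+1}=\{r_\vartheta:\vartheta\in\Theta\}$. The unique greedy rule $\pi^\vartheta$ for $r_\vartheta$ plays $\langle z,\vartheta\rangle$ at test states and $\vartheta$ at guess states. Let $\Pi_{L+1}$ consist of these rules. For $\vartheta\ne\vartheta'$ the bit $\langle z,\vartheta+\vartheta'\rangle$ is uniform. Hence, for all $\vartheta,\vartheta'$ and $m$,
\begin{equation}\label{eq:twin}
\E_z\,r_\vartheta\big((m,z),\langle z,\vartheta'\rangle\big)=\tfrac12+\lambda_\vartheta(m)\one\{\vartheta=\vartheta'\}=r_\vartheta(m,\vartheta').
\end{equation}

For $1\le h\le L$, let $\Pi_h$ consist of the $q$ rules that play a constant action at lock states. Let $\F_h$ contain the constant $\frac12$ and the functions $f_h^{\vartheta,i}$, for $\vartheta\in\Theta$ and integers $0\le i\le2(L-h)$. These equal $\frac12$ at $\bot$, and
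\[
f_h^{\vartheta,i}((\xi,m),a)=\frac34+\frac\eta L\Big[(h-1)\chi_\vartheta(m)+\frac{1+\one\{a=\vartheta_h\}+i}2\Big].
\]
The unique greedy action of $f_h^{\vartheta,i}$ at a lock state is $\vartheta_h$, so $\Pi_h$ contains the required greedy rules.

If $m'$ is the record after playing $a$ at step $h$, then
\begin{equation}\label{eq:record}
\E[h\,\chi_\vartheta(m')]=(h-1)\chi_\vartheta(m)+\tfrac12\big(1+\one\{a=\vartheta_h\}\big).
\end{equation}
By (\ref{eq:twin}), the backup of $r_\vartheta$ under $\pi^{\vartheta'}$ does not depend on whether the move is safe. It is the constant $\frac12$ if $\vartheta\ne\vartheta'$, and by (\ref{eq:record}) it is $f_L^{\vartheta,0}$ if $\vartheta=\vartheta'$. For $h<L$, neither $\F_{h+1}$ nor $\Pi_{h+1}$ depends on the label. By (\ref{eq:record}), the backup of $f_{h+1}^{\vartheta,i}$ under the constant action $a'$ is $f_h^{\vartheta,i'}$, with $i'=i+1+\one\{a'=\vartheta_{h+1}\}\le2(L-h)$. The constant $\frac12$ backs up to itself. This proves completeness and shows that $Q_h^\star=f_h^{\theta,2(L-h)}$.

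In the extended version, let $\F_0$ be the set of backups of $\F_1$ under $\Pi_1$. They do not depend on $(\theta,\sigma)$. Each is at least $\frac32$ at action $0$ and at most $1$ at action $1$, so we let $\Pi_0$ contain only action $0$. The size bounds are immediate.
\end{proof}

\begin{lem}\label{lem:coverage}
In the basic version, $C^\star_\off\le1$ and $C_\on\le4pq$. In the extended version, $C^\star_\off\le\max\{2,4pq\}$. In both, the sum defining $C_\on$ is at most $4$ at the last step.
\end{lem}
\begin{proof}
Given entry, the components $(j,v)$ of the record at step $h\ge2$ are uniform on $[h-1]\times\B$ under every policy. Given the past and the record, each label has probability at most $2/|\Xi|$. In the basic version, a lock pair therefore has probability at most $p\cdot(2/|\Xi|)\cdot\Pr(j,v)$ under any policy, where the last factor is omitted at $h=1$. Summing over $\xi$, $(j,v)$, $b$ and $a$ gives at most $4pq$. In either version a test pair has probability at most $\Pr(j,v)/|\Theta|$. Summing over $z$, $(j,v)$, $b$ and $a\in\{0,1\}$ gives $4$, and in the basic version there is an extra factor $p$.

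All moves of $\pi^\star$ are safe, and it never passes. So in the basic version it meets $\X_\off$ only at $\bot$, where $d^{\pi^\star}_h=\mu_h$.

In the extended version the density ratio is at most $2$ at step $0$ and at $\bot$. Consider a lock pair visited by $\pi^\star$. Its label is good, its action is $\theta_h$, and its record, if nonempty, has $b=\langle v,\theta_j\rangle$. Its probability under $\pi^\star$ is $p\cdot(2/|\Xi|)\cdot\Pr(j,v)$. The behavior policy enters with probability at least $\frac12$. Given $(j,v)$, it produces the bit $b$ with probability at least $\frac12$, because its action at step $j$ is uniform. It independently plays $\theta_h$ with probability $1/q$. The ratio is thus at most $4pq$.
\end{proof}

\subsection{Bounding the Regret}

\begin{lem}\label{lem:regret}
Suppose $pT\le\frac14(q/2)^L$. In either version, if $\theta$ and the $\sigma_h$ are independent and uniform, then the average regret of every learner is at least $\lfloor pT\rfloor/32$.
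\end{lem}
\begin{proof}
The regret is the expected sum of the nonnegative gaps $V_h^\star(s_h)-Q_h^\star(s_h,a_h)$ over all online steps. Call an online episode a \emph{failure} if it reaches a guess state and does not play $\theta$ there. Each failure contributes at least $\frac14$.

\emph{The labels carry no information.} Draw in advance an independent uniform offset and index for each of the $N+T$ episodes and each step $h\in[L]$. When a label with a given flag is needed, apply $\sigma_h^{-1}$ to that flag, offset and index. Let $\mathcal E$ be the event that at every step the $N+T$ indices are distinct. Then $\Pr(\mathcal E)\ge1-L(N+T)^2/(2n)=\frac12$.

Condition on any values of the indices for which $\mathcal E$ holds. This leaves the law of all other variables unchanged. Each call to $\sigma_h^{-1}$ now has a new argument, so it returns a uniform unused label whatever the flag and offset are. We may therefore generate the labels of each step in advance, as a uniform sequence of distinct elements that is independent of everything else.

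\emph{The offline data carry no information.} Given $\theta$, the offline lock actions are independent and uniform. The records are functions of these actions and of independent coins. Every offline episode that enters the lock ends in a test state, passes, and receives $\frac12$. Hence the offline data are independent of $\theta$ and of the offsets of the online episodes.

\emph{A reference run.} Run the learner with the same offline data, labels and coins, but end every online episode that enters the lock in a guess state with reward $\frac12$. The transcript of this reference run is independent of $\theta$ and of the online offsets. Call one of its entering episodes a \emph{hit} if its last action is $\theta$, or if $a_h\in\{\theta_h,\theta_h+u_h\}$ for all $h\in[L]$, where $u_h$ are the offsets of that episode. Given the transcript, each entering episode is a hit with probability at most $q^{-L}+(2/q)^L\le2(2/q)^L$. Before the first hit, the true run coincides with the reference run, and every entering episode is a failure.

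Let $k=\lfloor pT\rfloor$. The number of entering episodes in the reference run stochastically dominates a $\mathrm{Bin}(T,p)$ variable, whose median is at least $k$ \citep{kaas}. So it is at least $k$ with probability at least $\frac12$. Given such a transcript, the first $k$ entering episodes contain no hit with probability at least $1-2k(2/q)^L\ge\frac12$. Including $\mathcal E$, there are at least $k$ failures with probability at least $\frac18$. The regret is therefore at least $k/32$.
\end{proof}

\subsection{Choosing the Parameters}

For (a), use the basic version with $L=H-1$. For (b), use the extended version with $L=H-2$. Let $x=(CT)^{1/(L+1)}$, let $q$ be the power of two in $[2x,4x)$, and set $p=\min\{1,C/(4q)\}$ and $\eta=\frac14$. Then $q\ge4$, $4pq\le C$ and $q^L\le4^LCT$, so Lemmas \ref{lem:complete} and \ref{lem:coverage} give the structural claims. Since $x^L\ge\sqrt{CT}\ge16$,
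\[ 1\le\min\{T,x^L/16\}\le pT\le x^L/8\le\tfrac14(q/2)^L. \]
Lemma \ref{lem:regret} now gives regret at least $pT/64\ge2^{-10}\min\{T,x^L\}$ on some instance.

For (c), use the basic version with $L=1$, $p=1$, $q\in[8T,16T)$ and $\eta=1/(4T)$. Lemma \ref{lem:regret} gives regret at least $T/32$, and it remains to bound $c_\on$. At step $2$ the bound $O(\ln T)$ follows from Lemmas \ref{lem:coverage} and \ref{lem:sec}. At step $1$ every policy is at a lock pair with probability one. On lock pairs, each member of $\F_1$ either equals $\frac12$ or takes values in $[\frac34,\frac34+\eta]$. So each $\delta\in\F_1-\F_1$ satisfies either $|\delta|\le\eta$ on all lock pairs, or $\frac14\le|\delta|\le\frac12$ on all of them. The $t$-th summand of the SEC is at most $\eta^2$ in the first case and $O(1/t)$ in the second. The sum is $O(\ln T)$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

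If $(CT)^{1/H}<2$, the trivial bound $HT$ suffices. Otherwise let $K=\lfloor(CT)^{1/H}/2\rfloor$, so that $K\ge(CT)^{1/H}/4$. Call an action at a given state and step \emph{online} or \emph{offline} according to the partition.

\subsection{Shortlisting Actions}

\begin{lem}\label{lem:list}
From the offline data and independent randomness, one can build nonempty action sets $A_h(s)$, for $h<H$, with the following properties. Always, $\E_{s_1}|A_1(s_1)|\le2C+4C\ln K$, and $|A_h(s)|\le2K$ for $h\ge2$. The quantity
\[ \varepsilon:=\sum_{h<H}\Pr{}_{\pi^\star}\big(\pi_h^\star(s_h)\notin A_h(s_h)\big) \]
satisfies $\E\varepsilon\le HC(3\beta/N+4/K)$.
\end{lem}
\begin{proof}
We use a list version of weighted majority \citep{lw}. Fix $h$. Let $\alpha=1/(4C)$ if $h=1$, and $\alpha=0$ otherwise. Give each rule in $\Pi_h$ weight $1$, and go through the offline episodes in order.

Before episode $i$, define the \emph{vote} of an action $a$ at a state $s$ as the fraction of the weight on rules that play $a$ at $s$. Build a list $\Lambda_i(s)$ as follows, where $U$ denotes the total vote of the offline actions not yet listed. As long as some unlisted offline action has vote greater than $\max\{1/K,\alpha U\}$, add one such action. Clearly $|\Lambda_i(s)|\le K$. Each addition requires $U>1/K$ and multiplies $U$ by at most $1-\alpha$. So for $h=1$ we also have $|\Lambda_i(s)|\le1+4C\ln K$.

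Say that a rule $\pi$ is \emph{missed} at $s$ if $\pi(s)$ is an offline action outside $\Lambda_i(s)$. On seeing the pair $(s,a)$ at step $h$ of episode $i$, multiply the weight of each rule missed at $s$ by $1-\alpha+\one\{\pi(s)=a\}$. The total weight is multiplied by at most $1-\alpha U+\max\{1/K,\alpha U\}\le1+1/K$. Hence the final log-weight of $\pi_h^\star$ is at most $\beta+N/K$.

Let $S_i$ be the set of states at which $\pi_h^\star$ is missed before episode $i$. We use $2-\alpha\ge2(1-\alpha)$ and $\ln(1-\alpha)\ge-4\alpha/3$. Given the earlier episodes, the expected increase in the log-weight of $\pi_h^\star$ is at least
\[
\ln2\sum_{s\in S_i}\mu_h(s,\pi_h^\star(s))-\frac{4\alpha}3\mu_h(S_i)\ \ge\ \frac{\ln2-1/3}{C}\,d_h^{\pi^\star}(S_i)\ \ge\ \frac{d_h^{\pi^\star}(S_i)}{3C}.
\]
The first inequality uses $C^\star_\off\le C$. It also uses that $\alpha>0$ only at $h=1$, where all policies have the same state distribution. For an index $I$ drawn uniformly from $[N]$, we conclude that $\E\,d_h^{\pi^\star}(S_I)\le3C(\beta/N+1/K)$.

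Let $n_h(s)$ be the number of online actions at $s$. A policy can follow $\pi^\star$ up to step $h$ and then play any action, so $\E_{\pi^\star}n_h(s_h)\le C_\on\le C$. Let $A_h(s)$ consist of $\Lambda_I(s)$, together with all online actions if $h=1$ or $n_h(s)\le K$. If the result is empty, add an arbitrary action. The size bounds follow. By Markov's inequality, $\pi^\star$ plays an omitted online action at step $h$ with probability at most $C/K$. Summing over $h$ completes the proof.
\end{proof}

\subsection{The Online Phase}

Let $\G$ be the set of $[0,1]$-valued members of $\F_H$ that agree with every last-step reward in the offline data. Then $R_H\in\G$. A function with $\mu_H(g\ne R_H)>y$ survives with probability at most $e^{-Ny}$. A union bound and integration over $y$ give
\begin{equation}\label{eq:version}
\E\max_{g\in\G}\mu_H(g\ne R_H)\le(1+\ln|\F_H|)/N\le\beta/N.
\end{equation}
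We condition on $\G$ and the shortlists until Step 4. For $\pi\in\Pi$, let $\bar\pi$ be the policy that replaces any action outside $A_h(s)$, at steps $h<H$, by a fixed member of $A_h(s)$. Set
\[ W=(2C+4C\ln K)(2K)^{H-2},\qquad \gamma=\sqrt{\beta/(WT)}. \]

\paragraph{The Algorithm.} We combine EXP4 \citep{auer2002} with an adversarial critic in the spirit of \cite{cheng2022}. An \emph{expert} is a pair $e=(\pi,g)\in\Pi\times\G$. In episode $t$ we draw an expert from a distribution $P_t$, with $P_1$ uniform, and run $\bar\pi$. Let $\tau_t=(s_1,a_1,\dots,a_{H-1},s_H)$ be the resulting path, and let $x_t=(s_H,a_H)$.

The critic runs exponential weights over $\G$ with losses $g(x_t)\one_\off(x_t)$. Let $\rho_t$ be its weighted average of $\G$ before episode $t$. Exponential weights with $M$ experts and losses in $[0,1]$ has regret at most $\sqrt{T\ln(M)/2}$ on every sequence \citep[Theorem 2.2]{cbl}. Therefore
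\begin{equation}\label{eq:critic}
\sum_t(\rho_t-R_H)(x_t)\one_\off(x_t)\le\sqrt{\beta T}.
\end{equation}

Expert $e$ assigns to a path $\tau$ the imputed return
\[ y_t(e,\tau)=\sum_{h<H}R_h(s_h,a_h)+(g\oplus\rho_t)(s_H,\pi_H(s_H))\in[0,H]. \]
Let $J_t(e)=\E_{\bar\pi}\,y_t(e,\tau)$. Say that $e$ \emph{agrees} with $\tau$ if $\bar\pi_h(s_h)=a_h$ for all $h<H$, and let $P_t(\tau)$ be the total mass of the experts that agree with $\tau$. The update is
\[
\ell_t(e)=\frac{\one\{e\text{ agrees with }\tau_t\}}{P_t(\tau_t)}\Big(1-\frac{y_t(e,\tau_t)}H\Big),\qquad
P_{t+1}(e)\propto P_t(e)\exp(-\gamma\ell_t(e))\,\one\{g(x_t)=R_H(x_t)\}.
\]
The expert $e^\star=(\pi^\star,R_H)$ is never eliminated. Write $\E_t$ for expectation given the episodes before $t$, and let $\kappa_t=\E_t\,P_t\big(g(x_t)\ne R_H(x_t)\big)$.

\paragraph{Step 1: Regret in Imputed Returns.} A path $\tau$ occurs with probability $P_t(\tau)\nu(\tau)$, where $\nu(\tau)$ is the product of its initial and transition probabilities. So $\E_t\ell_t(e)=1-J_t(e)/H$ whenever $P_t(e)>0$. Moreover,
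\[ \E_t\E_{e\sim P_t}\ell_t(e)^2\le\sum_{\tau:P_t(\tau)>0}\nu(\tau)\le W. \]
The last inequality follows by summing over shortlisted actions and next states, from step $H-1$ down to step $1$.

Let $Z_t$ be the normalizer in the update. By Cauchy--Schwarz,
\[ Z_t^2\le\E_{P_t}[\exp(-2\gamma\ell_t)]\cdot P_t\big(g(x_t)=R_H(x_t)\big). \]
Using $\exp(-y)\le1-y+y^2/2$ for $y\ge0$, and $\ln y\le y-1$, we get
\[ \ln Z_t\le-\gamma\E_{P_t}\ell_t+\gamma^2\E_{P_t}\ell_t^2-\tfrac12P_t\big(g(x_t)\ne R_H(x_t)\big). \]
Since $P_{T+1}(e^\star)\le1$, we also have $\sum_t\ln Z_t\ge-\beta-\gamma\sum_t\ell_t(e^\star)$. Taking expectations,
\begin{equation}\label{eq:exp4}
\E\sum_t\big(J_t(e^\star)-\E_{P_t}J_t(e)\big)\le\frac{H\beta}\gamma+\gamma HWT-\frac H{2\gamma}\E\sum_t\kappa_t.
\end{equation}

\paragraph{Step 2: Imputed and True Returns of the Learner.} Let $d_t=\E_{P_t}d_H^{\bar\pi}$, which is the law of $x_t$ given the past. Then
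\[
\E_{P_t}[J_t(e)-J(\bar\pi)]=\sum_{x\in\X_{\on,H}}\E_{P_t}\big[d_H^{\bar\pi}(x)(g-R_H)(x)\big]+\E_t\big[(\rho_t-R_H)(x_t)\one_\off(x_t)\big].
\]
We bound the first term by a decoupling argument, as in \cite{zhang2022}. By Cauchy--Schwarz, with sums over $x\in\X_{\on,H}$ such that $d_t(x)>0$, it is at most
\[
\Big(\sum_x\frac{\E_{P_t}[d_H^{\bar\pi}(x)^2]}{d_t(x)}\Big)^{1/2}\Big(\sum_xd_t(x)P_t\big(g(x)\ne R_H(x)\big)\Big)^{1/2}\le\sqrt{C\kappa_t}\le\frac{H\kappa_t}{2\gamma}+\frac{\gamma C}{2H}.
\]
Here we used $\E_{P_t}[d_H^{\bar\pi}(x)^2]\le d_t(x)\sup_\pi d_H^\pi(x)$. By (\ref{eq:critic}), the second terms sum to at most $\sqrt{\beta T}$ in expectation.

\paragraph{Step 3: The Imputed Return of $e^\star$.} The paths of $\pi^\star$ and $\bar\pi^\star$ can be coupled to agree except with probability $\varepsilon$. Under $\pi^\star$, the imputed and true returns differ only through $\rho_t$ on $\X_{\off,H}$. Hence
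\[ J(\pi^\star)-J_t(e^\star)\le H\varepsilon+C\max_{g\in\G}\mu_H(g\ne R_H). \]

\paragraph{Step 4: Adding Up.} Add (\ref{eq:exp4}) to the bounds of Steps 2 and 3, summed over $t$. The terms in $\kappa_t$ cancel. Averaging over the offline phase with Lemma \ref{lem:list} and (\ref{eq:version}), and using $W\ge C\ge1$, we obtain
\[ \Reg(T)\le4H^2CT\Big(\frac\beta N+\frac1K\Big)+4H\sqrt{\beta WT}. \]
Finally, $CT/K\le4(CT)^{1-1/H}$ and $WT\le4\ln(eCT)\,(CT)^{2-2/H}$. \qed

\section{Proof of Theorem \ref{thm:splice}}\label{app:splice}

Work on the event of Lemma \ref{lem:conf}, whose complement contributes at most $2H$ to the regret. For any policy $\pi$ and any functions $f_1,\dots,f_H$, with $f_{H+1}=0$, telescoping gives
\begin{equation}\label{eq:tele}
\E f_1(s_1,\pi_1(s_1))-J(\pi)=\sum_h\E_{d_h^\pi}[f_h-\T_h^\pi f_{h+1}].
\end{equation}
Call a player \emph{truthful} if it always picks $\T_h^\pi f_{h+1}$. Lemma \ref{lem:conf}(i) says that this is a legal strategy for either player.

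In the game for $\pi^\star$, let the maximizer be truthful. Whatever the minimizer does, $f_h-\T_h^{\pi^\star}f_{h+1}=\delta\one_\off$ for some $\delta\in\F_h-\F_h$ with $N\E_{\mu_h}\delta^2\le256H^2\beta$. By (\ref{eq:tele}), Jensen's inequality and Lemma \ref{lem:conf}(iii),
\[ U_t(\pi^t)\ge U_t(\pi^\star)\ge J(\pi^\star)-16H^2\sqrt{\beta c^\star_\off/N}-H\sqrt{\beta/t}. \]

In the game for $\pi^t$, let the minimizer be truthful and let the maximizer play optimally. The payoff is then at least $U_t(\pi^t)$. Now $f_h-\T_h^{\pi^t}f_{h+1}=\delta_h^t\one_\on$, where $\delta_h^t\in\F_h-\F_h$ and $\sum_{i<t}\E_{d_h^{\pi^i}}(\delta_h^t)^2\le256H^2\beta$. Therefore
\[ U_t(\pi^t)\le J(\pi^t)+\sum_h\E_{d_h^{\pi^t}}[\delta_h^t\one_\on]+H\sqrt{\beta/t}. \]
By Cauchy--Schwarz and the definition of $c_\on$, each $h$ satisfies $\sum_t\E_{d_h^{\pi^t}}[\delta_h^t\one_\on]\le16H\sqrt{\beta Tc_\on}$. Combining the two displays and summing over $t$,
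\[ \Reg(T)\le16H^2T\sqrt{\beta c^\star_\off/N}+16H^2\sqrt{\beta Tc_\on}+4H\sqrt{\beta T}+2H. \]
This is the claimed bound. \qed

\section{Technical Lemmas}

Both lemmas adapt standard arguments, from \cite{xie2023role} and \cite{jin2021bellman} respectively.

\begin{lem}\label{lem:sec}
If $\sum_{x\in\X_{\on,h}}\sup_\pi d_h^\pi(x)\le C$, then the sum defining $c_\on$ at step $h$ is at most $4C(1+\ln T)$.
\end{lem}
\begin{proof}
Write $M(x)=\sup_\pi d_h^\pi(x)$, $d_t=d_h^{\pi_t}$ and $D_t=\sum_{i<t}d_i$. Consider only $x\in\X_{\on,h}$ with $M(x)>0$. Split $\E_{d_t}[\delta_t\one_\on]=a_t+b_t$, where $a_t$ collects the pairs with $D_t(x)<M(x)$. Since $|\delta_t|\le H$,
\[ \sum_ta_t^2/H^2\le\sum_x\sum_td_t(x)\one\{D_t(x)<M(x)\}\le2C. \]
On the remaining pairs, $d_t/D_t\le1$, so $d_t/D_t\le2\ln(D_{t+1}/D_t)$. By Cauchy--Schwarz,
\[
\sum_t\frac{b_t^2}{\sum_xD_t(x)\delta_t(x)^2}\le\sum_x\sum_t\frac{d_t(x)^2}{D_t(x)}\one\{D_t(x)\ge M(x)\}\le\sum_x2M(x)\ln T\le2C\ln T.
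\]
The claim follows from $(a_t+b_t)^2\le2a_t^2+2b_t^2$.
\end{proof}

\begin{lem}\label{lem:conf}
Under Assumption \ref{as:splice}, with probability at least $1-2/T$ the following hold for all $t\le T$, all $h$, all $\pi\in\Pi$, and all splices $f$ of two members of $\F_{h+1}$.
\begin{enumerate}
\item[(i)] $\T_h^\pi f\in\mathcal B_h^t(\pi,f)$.
\item[(ii)] If $g\in\mathcal B_h^t(\pi,f)$ and $\delta=g-\T_h^\pi f$, then $N\E_{\mu_h}\delta^2+\sum_{i<t}\E_{d_h^{\pi^i}}\delta^2\le256H^2\beta$.
\item[(iii)] For every splice $f_1$ of two members of $\F_1$, the payoff in episode $t$ is within $H\sqrt{\beta/t}$ of $\E f_1(s_1,\pi_1(s_1))$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix $h$, $\pi$, $f$ and $g\in\F_h$, and let $g^*=\T_h^\pi f\in\F_h$. Order the episodes with the offline ones first. Let $Y_i$ be the squared loss of $g$ minus that of $g^*$ in episode $i$. Let $\Delta_i$ be the mean of $(g-g^*)^2(s_h,a_h)$ in that episode, given the earlier ones.

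The regression targets lie in $[0,2H]$. So $|Y_i|\le4H^2$, and given the earlier episodes, $\E Y_i=\Delta_i$ and $\E Y_i^2\le16H^2\Delta_i$. Take $\lambda=1/(32H^2)$ and use $e^y\le1+y+y^2$ for $|y|\le1$. This shows that $\exp\big(\lambda\sum_{i\le k}(\Delta_i/2-Y_i)\big)$ is a supermartingale in $k$. By Ville's inequality, except with probability $e^{-2\beta}$,
\[ \sum_{i\le k}Y_i\ge\frac12\sum_{i\le k}\Delta_i-64H^2\beta\quad\text{for all }k. \]
There are at most $H|\F|^2|\Pi|\le e^{2\beta}/T$ choices of $(h,\pi,f,g)$, so this holds for all of them with probability at least $1-1/T$. Claim (i) follows because $\Delta_i\ge0$. Claim (ii) follows because $\sum_iY_i\le64H^2\beta$ when $g\in\mathcal B_h^t(\pi,f)$.

The payoff in episode $t$ averages $N+t-1\ge t$ independent terms in $[0,H]$. By Hoeffding's inequality and a union bound, (iii) fails with probability at most $2T|\F|^2|\Pi|e^{-2\beta}\le1/T$.
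\end{proof}

\end{document}
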